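# Simultaneous testing for equality of latent positions in random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of deciding, from one graph and for all pairs of vertices at once, which pairs have different latent positions. We give a polynomial-time procedure whose family-wise error rate is at most $\alpha$ for every $n$ and every random graph with independent edges. It rejects a pair when too few other vertices lie between the two. For sparse latent position graphs with an arbitrary continuous positive kernel and degrees of order at least $\log n$, we find the exact exponent of the smallest level at which any valid procedure can reject a given pair. Our procedure attains this exponent without knowing the kernel, its rank or the latent space. At a fixed level, the detection boundary is a Kullback–Leibler radius that depends on the support of the latent distribution. For logarithmic degrees we also find the optimal exponent for rejecting all pairs from different communities. It is positive exactly above the Chernoff–Hellinger threshold. Exact recovery of a stochastic block model can therefore be certified, without assuming the model, down to the threshold at which recovery is possible.

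## 1 Introduction

In a latent position graph [10], every vertex $i$ carries an unobserved point $X_i$, and edges appear independently with probabilities proportional to $\kappa(X_i,X_j)$. The stochastic block model (SBM) [11], its degree-corrected and mixed membership versions, and the generalized random dot product graph [14] all have kernels $\kappa$ of finite rank. Gaussian and logistic kernels have infinite rank.

The most basic inferential question about two vertices is whether $X_i=X_j$. Fan, Fan, Han and Lv [7] and Du and Tang [6] answered it for low-rank models with Mahalanobis distances that have chi-square limits. Du and Tang asked for a test in general latent position graphs, and Tang and Cape [16] later derived a limiting null distribution in that setting.

These results concern one pair, chosen before the graph is seen. In vertex nomination and community detection the pairs are chosen after looking at the graph. To report a clustering is to claim that $X_i\ne X_j$ for every pair that it separates. Such a claim calls for simultaneous control over all $\binom n2$ hypotheses, preferably without having to trust a particular model. This paper determines which of these claims a graph can support.

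Our statistic rests on the following observation. Two vertices with the same position may look very different if they are opposite extremes of a large class. Log-concavity then forces many members of that class to fall between them. If those vertices are absent, the pair can be rejected with almost no correction for multiplicity. The resulting procedure has three properties.

1. Its family-wise error rate is at most $\alpha$ in every independent-edge graph (Theorem 3.2).
2. For every continuous positive kernel, it rejects a pair at positions $x,y$ at all levels down to $\exp\{-n\rho_n(S(x,y)+o(1))\}$. Here $\rho_n$ is the sparsity factor and $S$ is explicit. No valid procedure has a better exponent, even if it is told the kernel and the latent distribution (Theorem 3.3).
3. It rejects all pairs from different communities above the Chernoff–Hellinger threshold, again with the best exponent (Theorem 3.5).

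The gain over a Bonferroni correction can be total. There are block models in which our procedure rejects every false hypothesis, while the Bonferroni correction of any valid pairwise test rejects a vanishing fraction of them.

Section 2 describes the model. Section 3 presents the procedure, the main theorems, their relation to earlier work and a consequence for block models. Section 4 makes the comparison with Bonferroni, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Model Setting

### 2.1 Latent position graphs

Let $\mathbf P\in[0,1]^{n\times n}$ be symmetric. We write $\mathbb P_{\mathbf P}$ for the law of a loop-free undirected graph whose adjacency matrix $\mathbf A$ has independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$.

**Definition 2.1.** Let $X_1,\dots,X_n$ be i.i.d. from a distribution $F$ on $\mathcal X$. We call $\mathbf A$ a *latent position graph* with kernel $\kappa$ and sparsity factor $\rho_n$ if, given the $X_i$, it has law $\mathbb P_{\mathbf P}$ with $P_{ij}=\rho_n\kappa(X_i,X_j)$.

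The following conditions are used only in the analysis of power.

**Condition 1.** $\mathcal X$ is a compact metric space and is the support of $F$.

**Condition 2.** $\kappa$ is symmetric and continuous, with values in $[\kappa_0,1]$ for some $\kappa_0>0$.

**Condition 3.** $\rho_n\to0$ and $\log n/(n\rho_n)\to\gamma\in[0,\infty)$.

**Condition 4.** The levels $\alpha_n\in(0,1)$ satisfy $\log(1/\alpha_n)/(n\rho_n)\to s\in[0,\infty)$.

There is no condition on rank, eigenvalues, differentiability or dimension. A fixed level corresponds to $s=0$. The assumption $n\rho_n=\omega(\log n)$ of [6] corresponds to $\gamma=0$.

### 2.2 Hypothesis tests for all pairs

Latent positions are identified only through the rows of $\mathbf P$. We therefore test
$$\mathbb H_{ij}:\quad P_{ik}=P_{jk}\ \text{ for all }k\notin\{i,j\},$$
which is the stochastic equivalence of [11]. When $\mathbb H_{ij}$ holds we call $i$ and $j$ *twins*. Vertices with $X_i=X_j$ are twins for every kernel.

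A *procedure* maps $\mathbf A$, possibly with randomization, to a set $\mathcal R$ of rejected pairs. Its family-wise error rate is
$$\mathrm{FWER}_{\mathbf P}(\mathcal R)=\mathbb P_{\mathbf P}(\mathcal R\text{ contains a pair of twins}).$$
Its power at $x,y\in\mathcal X$ is
$$\beta_n(\mathcal R;x,y)=\frac1{n(n-1)}\sum_{i\ne j}\mathbb P\bigl(\{i,j\}\in\mathcal R\mid X_i=x,\ X_j=y\bigr).$$
Averaging over labels prevents a procedure from spending its whole level on one prespecified pair.

Our procedure is valid for all $\mathbf P$. The lower bounds ask much less of a competitor.

**Definition 2.2.** Let $\mathcal P_n(\kappa)$ be the set of matrices $\mathbf P$ that have the form $(\rho_n\kappa(x_k,x_{k'}))$, with $x_k\in\mathcal X$, after at most $1/\rho_n$ vertices are deleted. A procedure is *valid at level $\alpha$* if $\mathrm{FWER}_{\mathbf P}\le\alpha$ for all $\mathbf P\in\mathcal P_n(\kappa)$.

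A competitor may thus know $\kappa$, $F$ and $\rho_n$. It need only tolerate $O(n/\log n)$ outlying vertices, in the spirit of Cai and Li [5].

### 2.3 Divergences

Put $\kappa_x=\kappa(x,\cdot)$, and let $\mathcal F$ be the set of measurable functions $\mathcal X\to[\kappa_0,1]$. Let $\mathsf d(a,b)=a\log(a/b)-a+b$. For functions and for nonnegative vectors, respectively, set
$$D(f\|g)=\int\mathsf d(f,g)\,dF,\qquad D(u\|v)=\sum_c\mathsf d(u_c,v_c).$$
In either case, with $t\in[0,1]$ and $h=(1-t)f+tg$, the Jensen–Shannon divergence is
$$J_t(f,g)=(1-t)D(f\|h)+tD(g\|h).$$
It is nonnegative, concave in $t$ and jointly convex in $(f,g)$. For every positive $\nu$,
$$(1-t)D(f\|\nu)+tD(g\|\nu)=J_t(f,g)+D(h\|\nu).\tag{1}$$
The Chernoff–Hellinger divergence of Abbe and Sandon [1] is
$$\mathrm{CH}(x,y)=\max_{t\in[0,1]}\int\bigl((1-t)\kappa_x+t\kappa_y-\kappa_x^{1-t}\kappa_y^t\bigr)\,dF.$$
We write $\bar t=\max(t,1-t)$, and $|u|$ for the $\ell_1$ norm of a vector.

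## 3 Test Statistics Using Degree Profiles

### 3.1 The procedure and its level

Let $n\ge3$ and $K=\max\{3,\lceil(\log n)^{1/4}\rceil\}$. Divide the vertices into $K$ fixed groups whose sizes differ by at most one. A *fold* $(U,V)$ consists of the union $U$ of two groups and its complement $V$. Assign each pair $\{i,j\}$ in advance to one fold with $i,j\in U$.

**Definition 3.1.** In each fold, carry out the following steps.

1. Compute a best rank-$K$ approximation $\hat{\mathbf P}$ of the submatrix $\mathbf A_V$. Cluster its rows with a constant-factor approximation algorithm for $K$-means, such as that of [3]. Merge every cluster with fewer than $|V|/K^2$ vertices into the largest cluster. Call the resulting *cells* $C_1,\dots,C_{K'}$.

2. For $k\in U$, let the *profile* $N_k\in\mathbb N^{K'}$ list the numbers of neighbors of $k$ in the cells. For $z\in[0,\infty)^{K'}$ put
$$\mathcal B(z)=\lfloor z\rfloor+\{0,1\}^{K'},\qquad H(z)=\#\{k\in U:N_k\in\mathcal B(z)\}.$$

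3. Let $\ell$ be the piecewise linear interpolation of $r\mapsto\log r!$, and let
$$\hat J_t(u,v)=\sum_c\bigl[(1-t)\ell(u_c)+t\ell(v_c)-\ell((1-t)u_c+tv_c)\bigr].$$
For each pair assigned to the fold, compute
$$T_{ij}=\sup_{t\in[0,1]}\frac{\hat J_t(N_i,N_j)-\log\{1+H((1-t)N_i+tN_j)\}}{\bar t}.\tag{2}$$

The procedure $\hat{\mathcal R}_\alpha$ rejects $\{i,j\}$ if $T_{ij}>\sigma_{ij}+2\log(2\sigma_{ij})$, where
$$\sigma_{ij}=\log(K^2/\alpha)+2(K+1)\log\bigl(2+\max(|N_i|,|N_j|)\bigr).$$

The numerator in (2) is piecewise linear in $t$ with $O(n)$ pieces, so the procedure runs in polynomial time.

**Theorem 3.2.** *For every $n\ge3$, every $\alpha\in(0,1)$ and every symmetric $\mathbf P\in[0,1]^{n\times n}$,*
$$\mathrm{FWER}_{\mathbf P}(\hat{\mathcal R}_\alpha)\le\alpha.$$

The proof does not use the accuracy of Step 1. It applies to any $3\le K\le n$ and any partition into at most $K$ cells computed from $\mathbf A_V$.

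To interpret (2), take $t=1/2$. The exponential of minus the ratio is then $(1+H)^2e^{-2\hat J_{1/2}}$. The second factor plays the part of a two-sample $p$-value. The first is a Bonferroni correction that counts only pairs of vertices near the midpoint of $N_i$ and $N_j$.

### 3.2 Testing $X_i=X_j$ for all pairs

Define
$$R_t(x,y)=\min_{w\in\mathcal X}\bigl\{(1-t)D(\kappa_x\|\kappa_w)+tD(\kappa_y\|\kappa_w)\bigr\},\qquad R(x,y)=\max_{t\in[0,1]}R_t(x,y),$$
and
$$S(x,y)=\max_{t\in[0,1]}\frac{\min\{J_t(\kappa_x,\kappa_y),\ R_t(x,y)-\gamma\}}{\bar t}.\tag{3}$$
If $R_t>0$ then $0<t<1$ and $\kappa_x\ne\kappa_y$, so $J_t>0$. Hence $S$ has the same sign as $R-\gamma$.

**Theorem 3.3.** *Assume Conditions 1–4 and let $x,y\in\mathcal X$.*

*(i) If $S(x,y)>s$, then $\beta_n(\hat{\mathcal R}_{\alpha_n};x,y)\to1$.*

*(ii) If $S(x,y)<s$, then every sequence of procedures $\mathcal R_n$ valid at level $\alpha_n$ satisfies $\beta_n(\mathcal R_n;x,y)\le\alpha_n+o(1)$.*

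*In particular, at a fixed level the detection boundary is $R(x,y)=\gamma$.*

Power $\alpha_n$ is trivial, since one can ignore the graph and reject everything with probability $\alpha_n$. Away from the boundary, therefore, one procedure has power tending to one wherever any valid procedure has nontrivial power.

**Remark 3.4.** The boundary depends on the whole support of $F$. By (1), $R_t$ exceeds $J_t$ by the divergence from $(1-t)\kappa_x+t\kappa_y$ to the nearest $\kappa_w$. Two positions are easier to separate when the space between them is empty.

If $\{\kappa_w\}$ is convex, then $R_t=J_t$. If $\mathcal X=\{x,y\}$, then
$$R=\max_t\min\{tD(\kappa_y\|\kappa_x),\,(1-t)D(\kappa_x\|\kappa_y)\}=\Bigl(\frac1{D(\kappa_x\|\kappa_y)}+\frac1{D(\kappa_y\|\kappa_x)}\Bigr)^{-1}.$$
If $\gamma=0$, concavity in $t$ gives $S=2J_{1/2}(\kappa_x,\kappa_y)$.

### 3.3 Separating whole communities

Theorem 3.3 concerns typical vertices at $x$ and $y$. To certify a clustering, its least typical vertices must be separated too.

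Suppose $\mathcal X$ is a disjoint union of nonempty closed sets $\mathcal X_1,\dots,\mathcal X_L$, $L\ge2$, called *communities*. They are single points in an SBM and segments in a degree-corrected SBM. We say that $\mathcal R$ *separates the communities* if it contains every pair of vertices whose positions lie in different communities. With $x,y$ ranging over positions in different communities, put
$$\mathrm{CH}_*=\min_{x,y}\mathrm{CH}(x,y),$$
$$S_*=\inf_{x,y}\ \inf\bigl\{2J_{1/2}(f,g):f,g\in\mathcal F,\ D(f\|\kappa_x)\le\gamma,\ D(g\|\kappa_y)\le\gamma\bigr\}.$$

**Theorem 3.5.** *Assume Conditions 1–4. Then $S_*>0$ if and only if $\mathrm{CH}_*>\gamma$. Moreover:*

*(i) If $S_*>s$, then $\hat{\mathcal R}_{\alpha_n}$ separates the communities with probability tending to one.*

*(ii) Let $\gamma>0$. If $S_*<s$ or $\mathrm{CH}_*<\gamma$, then every sequence of procedures valid at level $\alpha_n$ separates the communities with probability at most $\alpha_n+o(1)$.*

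The constraints in $S_*$ describe the profiles that occur among $n$ vertices, and $2J_{1/2}$ is the exponent of an unadjusted two-vertex test. On the exponential scale, the evidence for the entire partition thus equals the unadjusted evidence for its closest pair. Nothing is paid for the number of pairs, or for having learned the partition from the same graph.

### 3.4 Relationship with previous work

1. The tests of [6, 7, 16] are asymptotic and treat one prespecified pair. Fan, Fan, Lv and Yang [8] test a single null hypothesis about a prespecified group by maximizing over randomly coupled pairs. They assume low rank and degrees much larger than $\log^8n$. Theorems 3.2 and 3.3 cover all pairs, arbitrary rank and logarithmic degrees, and they come with a matching lower bound.

2. Shen and Lu [15] test properties of the partition in a homogeneous SBM with polynomially growing degrees. Kleijn and van Waaij [12] construct finite-sample confidence sets for two communities with given edge probabilities. Both guarantees require the block model to be true. Auerbach [4] obtains finite-sample validity over all independent-edge graphs for a different problem, the comparison of two networks.

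3. Degree profiles and the threshold $\mathrm{CH}_*=\gamma$ for exact recovery of an SBM are due to Abbe and Sandon [1], who also attained it with unknown parameters [2]. Those results guarantee a correct output when the graph is an SBM above the threshold. Theorem 3.2 gives a guarantee that holds whether or not it is.

4. Gaps between sample means were used for multiple comparisons by Tukey [18]. Leaving conservative hypotheses out of a multiplicity correction is an idea developed in [19], and [17] combines it with estimating the number of relevant nulls from the data. The count $H$ is related to these devices. To our knowledge, its use along the segment between two profiles, the exponents $S$ and $S_*$, and the lower bounds are new.

### 3.5 Model selection for block models

The model selection test of [6] assumes that the blocks have been recovered exactly. That assumption can now be checked from the data. Join two vertices whenever their pair is *not* in $\hat{\mathcal R}_\alpha$. Let $\hat{\mathcal G}$ be the partition into connected components, and let $\hat L$ be the number of components.

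**Corollary 3.6.** *(i) For every SBM with at most $L$ blocks, with arbitrary block sizes and edge probabilities,*
$$\mathbb P\bigl(\hat L\ge L\text{ and }\hat{\mathcal G}\text{ is not the block partition}\bigr)\le\alpha.$$

*(ii) For an SBM satisfying Conditions 1–3 with $\mathrm{CH}_*>\gamma$, and fixed $\alpha$, the partition $\hat{\mathcal G}$ is the block partition with probability at least $1-\alpha-o(1)$.*

By (i), $\hat L$ is a finite-sample lower confidence bound for the number of blocks. Also, the rule that reports $\hat{\mathcal G}$ when $\hat L=L$ and abstains otherwise gives a wrong answer with probability at most $\alpha$. By (ii), it succeeds down to the exact recovery threshold of [1].

## 4 Comparison with the Bonferroni Correction

**Proposition 4.1.** *Assume Conditions 1–3 and fix $\alpha$. Suppose each $\mathbb H_{ij}$ is tested at level $\alpha/\binom n2$ over $\mathcal P_n(\kappa)$, by any tests. If $J_{1/2}(\kappa_x,\kappa_y)<\gamma$, then the power at $(x,y)$ tends to zero.*

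Consider two equally likely blocks with edge probabilities $a\log n/n$ within blocks and $b\log n/n$ between them, where $a>b>0$. Evaluating $R$, $\mathrm{CH}$ and $J_{1/2}$ gives the following boundaries for rejecting pairs from different blocks. The last three columns show the critical value of $a$.

| Goal | Boundary | $a/b=2$ | $a/b=10$ | $a/b=100$ |
|---|---|---|---|---|
| Almost all pairs, by $\hat{\mathcal R}_\alpha$ | $(a-b)\log(a/b)=4$ | 11.54 | 1.93 | 0.88 |
| All pairs, by $\hat{\mathcal R}_\alpha$ | $(\sqrt a-\sqrt b)^2=2$ | 23.31 | 4.28 | 2.47 |
| A positive fraction, by Bonferroni (necessary) | $a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}=2$ | 23.54 | 4.68 | 3.11 |

For $a=4.5$ and $b=0.45$, our procedure rejects every false hypothesis with probability tending to one. Any Bonferroni procedure rejects a vanishing fraction of them.

## 5 Discussion

We have determined the limits of simultaneous testing for equality of latent positions in general sparse latent position graphs, and attained them with one procedure that is always valid.

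The optimality results hold on the exponential scale and for fixed positions. They do not cover the local alternatives of [6] or equality up to scaling. The threshold in Definition 3.1 contains a term of order $K\log(n\rho_n)$, which is asymptotically negligible but will be conservative in small graphs. We have not studied the procedure numerically.

The lower bounds use the outliers allowed by Definition 2.2. A procedure that trusts the model at every vertex might reject typical pairs below the boundary of Theorem 3.3. Finding the boundary for that smaller class of nulls remains open.

## References

[1] Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *Proc. 56th IEEE FOCS*, 670–688.

[2] Abbe, E. and Sandon, C. (2015). Recovering communities in the general stochastic block model without knowing the parameters. *Adv. Neural Inf. Process. Syst.* 28.

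[3] Ahmadian, S., Norouzi-Fard, A., Svensson, O. and Ward, J. (2020). Better guarantees for $k$-means and Euclidean $k$-median by primal-dual algorithms. *SIAM J. Comput.* 49.

[4] Auerbach, E. (2022). Testing for differences in stochastic network structure. *Econometrica* 90, 1205–1223.

[5] Cai, T. T. and Li, X. (2015). Robust and computationally feasible community detection in the presence of arbitrary outlier nodes. *Ann. Statist.* 43, 1027–1059.

[6] Du, X. and Tang, M. (2023). Hypothesis testing for equality of latent positions in random graphs. *Bernoulli* 29. arXiv:2105.10838.

[7] Fan, J., Fan, Y., Han, X. and Lv, J. (2022). SIMPLE: statistical inference on membership profiles in large networks. *J. R. Stat. Soc. B* 84, 630–653.

[8] Fan, J., Fan, Y., Lv, J. and Yang, F. (2022). SIMPLE-RC: group network inference with non-sharp nulls and weak signals. arXiv:2211.00128.

[9] Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*, 2nd ed. Cambridge University Press.

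[10] Hoff, P. D., Raftery, A. E. and Handcock, M. S. (2002). Latent space approaches to social network analysis. *J. Amer. Statist. Assoc.* 97, 1090–1098.

[11] Holland, P. W., Laskey, K. B. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. *Social Networks* 5, 109–137.

[12] Kleijn, B. J. K. and van Waaij, J. (2021). Confidence sets in a sparse stochastic block model with two communities of unknown sizes. arXiv:2108.07078.

[13] Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43, 215–237.

[14] Rubin-Delanchy, P., Cape, J., Tang, M. and Priebe, C. E. (2022). A statistical interpretation of spectral embedding: the generalised random dot product graph. *J. R. Stat. Soc. B* 84, 1446–1473.

[15] Shen, S. and Lu, J. (2020). Combinatorial-probabilistic trade-off: community properties test in the stochastic block models. arXiv:2010.15063.

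[16] Tang, M. and Cape, J. (2025). Eigenvector fluctuations and limit results for random graphs with infinite rank kernels. arXiv:2501.15725.

[17] Tian, J. and Ramdas, A. (2021). Online control of the familywise error rate. *Stat. Methods Med. Res.* 30, 976–993.

[18] Tukey, J. W. (1949). Comparing individual means in the analysis of variance. *Biometrics* 5, 99–114.

[19] Zhao, Q., Small, D. S. and Su, W. (2019). Multiple testing when many $p$-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. *J. Amer. Statist. Assoc.* 114, 1291–1304.

## Appendix A: Proofs of Main Results

### A.1 Proof of Theorem 3.2

**Lemma A.1.** *Let $q$ be the law of a vector with independent coordinates, each a sum of independent Bernoulli variables. If $q(u)q(v)>0$ and $z=(1-t)u+tv$ with $t\in[0,1]$, then*
$$q(u)^{1-t}q(v)^t\le e^{-\hat J_t(u,v)}\,q(\mathcal B(z)).$$

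*Proof.* Both sides factor over coordinates, so consider one coordinate. Its generating polynomial has only real zeros. Newton's inequalities [9, §2.22] therefore give
$$q(r)^2\ge(1+1/r)\,q(r-1)q(r+1),\qquad r\ge1.$$
That is, $r!\,q(r)$ is log-concave. The support of $q$ is an interval of integers. If $h$ is the piecewise linear interpolation of $\log q$ on it, then $h+\ell$ is concave. Hence $h(z)\ge(1-t)h(u)+th(v)+\hat J_t(u,v)$. Finally, $e^{h(z)}\le q(\mathcal B(z))$. ∎

Fix a fold and condition on its cells. The profiles $N_k$, $k\in U$, use disjoint sets of edges, none of which was used to form the cells. They are therefore independent, their laws satisfy Lemma A.1, and twins have the same law. Write $\Lambda(z)=\mathbb EH(z)$.

Let $E(u,v)$ be the event that $N_i=u$ and $N_j=v$ for some distinct twins $i,j\in U$. Group the vertices of $U$ into classes by the law of their profile. Consider a class with $m$ members and law $q$, where $q(u)q(v)>0$. By union bounds, the probability that it contains two members with profiles $u$ and $v$ is at most
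$$\min\{1,\ mq(u),\ mq(v),\ m^2q(u)q(v)\}=\min\{1,mq(u)\}\min\{1,mq(v)\}.$$
Now $\min(1,a)\le a^\theta$ for $\theta\in[0,1]$. Apply this with $\theta=(1-t)/\bar t$ and $\theta=t/\bar t$, and then use Lemma A.1. The probability is at most
$$\bigl(mq(u)^{1-t}q(v)^t\bigr)^{1/\bar t}\le\bigl(e^{-\hat J_t(u,v)}\,mq(\mathcal B(z))\bigr)^{1/\bar t},\qquad z=(1-t)u+tv.$$
Since $1/\bar t\ge1$, summing over classes gives, for every $t$,
$$\mathbb P(E(u,v))\le\bigl(e^{-\hat J_t(u,v)}\Lambda(z)\bigr)^{1/\bar t}.\tag{4}$$

Let $\delta=\alpha/K^2$ and $\omega(u)=(|u|+2)^{-K-1}$. At most $(r+1)^{K-1}$ vectors $u\in\mathbb N^{K'}$ have $|u|=r$, so $\sum_u\omega(u)\le1$. Each of the following statements fails with probability at most $\delta$.

- Every event $E(u,v)$ that occurs has $\mathbb P(E(u,v))>\delta\omega(u)\omega(v)$. This is a union bound.
- For every $u\in\mathbb N^{K'}$, $\Lambda(u)\le2H(u)+2\log(1/(\delta\omega(u)))$. Indeed, $H(u)$ is a sum of independent indicators, so $\mathbb Ee^{\Lambda(u)/2-H(u)}\le1$. Apply Markov's inequality and a union bound.

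Suppose both hold, and let $i,j\in U$ be twins. Put $\sigma=\sigma_{ij}\ge1$ and $z=(1-t)N_i+tN_j$. Since $|\lfloor z\rfloor|\le\max(|N_i|,|N_j|)$, the second statement gives $\Lambda(z)\le2\sigma(1+H(z))$. The first statement and (4) then give
$$e^{-\sigma}\le\bigl(2\sigma\,e^{-\hat J_t(N_i,N_j)}(1+H(z))\bigr)^{1/\bar t}\qquad\text{for all }t.$$
As $\bar t\ge1/2$, it follows that $T_{ij}\le\sigma+2\log(2\sigma)$. So the fold rejects a pair of twins with probability at most $2\delta$. There are $\binom K2$ folds, and $2\delta\binom K2\le\alpha$. ∎

### A.2 Preliminary estimates

From now on $\Delta=n\rho_n$, and $C$ denotes constants that do not depend on $n$. Condition 3 gives $K=O(\Delta^{1/4})$. Each $V$ omits only $o(n)$ vertices, so laws of large numbers for $X_1,\dots,X_n$ carry over to all folds at once. They are uniform over jointly continuous families of functions with a compact index set.

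In a given fold, let
$$\lambda_c(w)=\rho_n\sum_{k\in C_c}\kappa_w(X_k),\qquad\bar\kappa_w(k)=\frac{\lambda_c(w)}{\rho_n|C_c|}\quad(k\in C_c).$$
Given the positions and the cells, $N_k$ has mean $\lambda(X_k)$.

**Lemma A.2.** *There are $M\ge1$ and $\varepsilon_n\to0$ such that, with probability tending to one, in every fold:*

*(a) $\sup_w n^{-1}\sum_{k\in V}|\bar\kappa_w(k)-\kappa_w(X_k)|\le\varepsilon_n$;*

*(b) $|N_k|\le M\Delta$ for all $k\in U$;*

*(c) $\sum_{k\in U}\exp D(N_k\|\lambda(X_k))\le e^{(\gamma+\varepsilon_n)\Delta}$.*

*The same holds conditionally on $X_i=x$ and $X_j=y$, uniformly in $i,j$.*

*Proof.* Fixing two positions affects none of the following estimates.

By [13, Theorem 5.2], an independent-edge graph with $n\max P_{kk'}\le\Delta$ and $\Delta\ge c\log n$ satisfies $\|\mathbf A-\mathbb E\mathbf A\|\le C(c)\sqrt\Delta$ with probability at least $1-1/n$. Let $\mathbf P_V=(\rho_n\kappa(X_k,X_{k'}))_{k,k'\in V}$, with the diagonal included. Then $\|\mathbf A_V-\mathbf P_V\|\le C\sqrt\Delta$ in every fold.

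The set $\{\kappa_x\}$ is compact in the supremum norm and $K\to\infty$. Hence some matrix $\mathbf P_0$ with at most $K$ distinct rows satisfies $\|\mathbf P_V-\mathbf P_0\|_F=o(\Delta)$. Expand the inequality $\|\mathbf A_V-\hat{\mathbf P}\|_F^2\le\|\mathbf A_V-\mathbf P_0\|_F^2$ and use that $\hat{\mathbf P}-\mathbf P_0$ has rank at most $2K$. This gives
$$\|\hat{\mathbf P}-\mathbf P_0\|_F\le2\sqrt{2K}\,\|\mathbf A_V-\mathbf P_V\|+2\|\mathbf P_V-\mathbf P_0\|_F=o(\Delta).$$
The $K$-means cost is therefore $o(\Delta^2)$, and the matrix $\tilde{\mathbf P}$ of assigned centers satisfies $\|\tilde{\mathbf P}-\mathbf P_V\|_F=o(\Delta)$.

Draw $k$ uniformly from $V$ and $k'$ uniformly from the cluster of $k$. Then $k'$ is also uniform on $V$. The mean squared distance between rows $k$ and $k'$ of $\mathbf P_V$ is at most $4\|\tilde{\mathbf P}-\mathbf P_V\|_F^2/|V|=o(n\rho_n^2)$. By the uniform law of large numbers, $\|\kappa_{X_k}-\kappa_{X_{k'}}\|_{L^2(F)}^2$ has mean $o(1)$.

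Because $F$ has full support, the $L^2(F)$ and supremum metrics are uniformly equivalent on the compact set $\{\kappa_x\}$. So $\|\kappa_{X_k}-\kappa_{X_{k'}}\|_\infty$ also has mean $o(1)$. By symmetry of $\kappa$, this quantity bounds $|\kappa_w(X_k)-\kappa_w(X_{k'})|$ for every $w$. This proves (a) before merging. Merging moves at most $n/K$ vertices and changes the sum in (a) by at most $2n/K$.

Part (b) follows from the Chernoff bound, since $\log n=O(\Delta)$.

For (c), the Chernoff bound also gives $\mathbb P(N_k=u)\le e^{-D(u\|\lambda(X_k))}$ given the positions and the cells. Hence $\sum_{k\in U}\omega(N_k)e^{D(N_k\|\lambda(X_k))}$ has mean at most $n$. With probability at least $1-1/K$, it is at most $K^3n$ in every fold. Under (b), $\omega(N_k)\ge e^{-CK\log\Delta}=e^{-o(\Delta)}$, and (c) follows. ∎

We record the consequences needed below. Every cell has at least $|V|/K^2$ vertices, so $1\le\lambda_c(w)\le\Delta$ for large $n$. Integrating $\partial_a\mathsf d(a,\lambda)=\log(a/\lambda)$ shows that, for $|u|,|v|\le M\Delta$,
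$$|D(u\|\lambda(w))-D(v\|\lambda(w))|\le C(K+|u-v|)\log\Delta.\tag{5}$$
Stirling's formula gives $|\ell(r)-r\log r+r|\le C\log(r+2)$. For the same $u,v$, therefore,
$$|\hat J_t(u,v)-J_t(u,v)|\le CK\log\Delta=o(\Delta).\tag{6}$$

Let $\psi(z)=\min_wD(z\|\lambda(w))$. A vertex counted by $H(z)$ has $|N_k-z|\le K$. By (c) and (5), uniformly over $|z|\le M\Delta$,
$$H(z)\le\exp\{\gamma\Delta-\psi(z)+o(\Delta)\}.\tag{7}$$

The integrands of $D$ and $J_t$ are homogeneous of degree one and Lipschitz on $[\kappa_0,1]^2$. For example, $D(\lambda(x)\|\lambda(w))=\rho_n\sum_{k\in V}\mathsf d(\bar\kappa_x(k),\bar\kappa_w(k))$. By (a) and the uniform law of large numbers, uniformly in $x,y,w$,
$$\frac{D(\lambda(x)\|\lambda(w))}\Delta=D(\kappa_x\|\kappa_w)+o(1),\qquad\frac{J_t(\lambda(x),\lambda(y))}\Delta=J_t(\kappa_x,\kappa_y)+o(1).\tag{8}$$

Finally, (b) and Condition 4 show that every rejection threshold equals $(s+o(1))\Delta$.

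### A.3 Proof of Theorem 3.3(i)

Condition on $X_i=x$ and $X_j=y$. Let $t$ attain the maximum in (3), and put $z=(1-t)N_i+tN_j$. By (6) and (7), with probability tending to one,
$$\bar t\,T_{ij}\ge\min\bigl\{J_t(N_i,N_j),\ J_t(N_i,N_j)+\psi(z)-\gamma\Delta\bigr\}-o(\Delta).$$
By (1),
$$J_t(N_i,N_j)+\psi(z)=\min_w\bigl\{(1-t)D(N_i\|\lambda(w))+tD(N_j\|\lambda(w))\bigr\}.$$

We have $\mathbb E|N_i-\lambda(x)|\le\sqrt{K\Delta}$, and likewise for $j$. Also $\sqrt{K\Delta}\log\Delta=o(\Delta)$. By (5) and (8), the last display equals $\Delta(R_t(x,y)+o_{\mathbb P}(1))$. In the same way, (1), (5) and (8) give $J_t(N_i,N_j)=\Delta(J_t(\kappa_x,\kappa_y)+o_{\mathbb P}(1))$.

Thus $T_{ij}\ge\Delta(S(x,y)-o_{\mathbb P}(1))$, uniformly in $i,j$. This exceeds the threshold with probability tending to one. ∎

### A.4 Proof of Theorem 3.3(ii)

We show that the graph can be regarded as containing a class of twins, some of which look like vertices at $x$ and others like vertices at $y$.

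**Step 1: independent rows.** Relabeling the vertices uniformly at random before applying $\mathcal R_n$ preserves validity and power. We may therefore assume that all terms in the definition of $\beta_n$ are equal.

Let $m=\lfloor1/(\rho_n\log(1/\rho_n))\rfloor$. Then
$$m\to\infty,\qquad m\rho_n\to0,\qquad m=o(n),\qquad(\log m)/\Delta\to\gamma.$$
Let $W$ be the last $m$ vertices, and now let $V$ denote the others. Generate the edges inside $W$ in two stages. First draw an Erdős–Rényi graph with edge probability $\rho_n$, independently of the positions. Then keep each of its edges $kk'$ with probability $\kappa(X_k,X_{k'})$. Let $W_0$ be the set of vertices isolated at the first stage. A given vertex of $W$ lies in $W_0$ with probability at least $1-m\rho_n$.

Take the positions of $V$ from one infinite i.i.d. sequence and condition on that sequence. For $f\in\mathcal F$, let $Q_f$ be the probability mass function on $\{0,1\}^V$ with independent $\mathrm{Bernoulli}(\rho_nf(X_k))$ coordinates. Write $Q_w=Q_{\kappa_w}$ and $Q=\int Q_w\,dF(w)$.

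Given the first stage, the vertices of $W_0$ have no neighbors in $W$. Their *rows*, meaning their vectors of edges to $V$, are i.i.d. with law $Q$ and independent of all other edges.

For a ball $B\subset\mathcal X$ define
$$G_B=\exp\Bigl(\frac1{F(B)}\int_B\log Q_w\,dF(w)\Bigr).$$
Jensen's inequality gives
$$F(B)\,G_B\le\int_BQ_w\,dF(w)\le Q.\tag{9}$$
Fix $f,g\in\mathcal F$ and $B$. For almost every sequence of positions, the following limits hold in $Q_f$-probability:
$$\frac1\Delta\log\frac{Q_f}{Q_g}\to D(f\|g),\qquad\frac1\Delta\log\frac{Q_f}{G_B}\to\frac1{F(B)}\int_BD(f\|\kappa_w)\,dF(w).\tag{10}$$
Indeed, the first logarithm is a sum over $k\in V$ of independent terms with variance $O(\rho_n)$ and mean $\rho_n\mathsf d(f(X_k),g(X_k))+O(\rho_n^2)$. Chebyshev's inequality and the strong law give the first limit. The second is proved identically, with each term averaged over $g=\kappa_w$. We use (10) for only finitely many $f,g,B$.

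**Step 2: duality.** Let $\mathcal A\subset\mathbb R^2$ be the convex hull of two families of points:
$$\bigl(D(\kappa_x\|\kappa_w)-\gamma,\ D(\kappa_y\|\kappa_w)-\gamma\bigr),\qquad w\in\mathcal X,$$
$$\bigl(D(\kappa_x\|\nu),\ D(\kappa_y\|\nu)\bigr),\qquad\nu\text{ on the segment from }\kappa_x\text{ to }\kappa_y.$$
The set $\mathcal A$ is compact, and all its coordinates are at least $-\gamma$. By (1), the minimum of $(1-t)a+tb$ over $(a,b)\in\mathcal A$ is the numerator in (3). The minimax theorem gives
$$\min_{\mathcal A}\max(a,b)=\max_t\min\{J_t,\,R_t-\gamma\},$$
$$\min_{\mathcal A}(a_++b_+)=\max_{\theta\in[0,1]^2}\min_{\mathcal A}(\theta_1a+\theta_2b)=\max(S,0).$$
Since $S<s$, we can choose $(a,b)\in\mathcal A$ and numbers $a_1>a$, $a_2>b$ such that

- $a_1,a_2<0$, if $s=0$;
- $a_1,a_2>0$ and $a_1+a_2<s$, if $s>0$.

Put $r_1=e^{-a_1\Delta}$ and $r_2=e^{-a_2\Delta}$.

**Step 3: the hidden class.** Write $(a,b)$ as a finite convex combination of generating points, with weights $\theta_l$. For a point of the first family, let $\mu_l=mG_{B_l}$, where $B_l$ is a small ball around its $w$. For a point of the second family, let $\mu_l=Q_\nu$. Define
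$$\mu=\frac1{\log n}\prod_l\mu_l^{\theta_l},\qquad\mu'=\min(\mu,\,mQ).$$
These measures on $\{0,1\}^V$ have three properties.

First, $\log\mu$ is an affine function of the row. So $\mu$ is a multiple of a law with independent Bernoulli coordinates.

Second, $\mu\le(\log n)^{-1}\sum_l\theta_l\mu_l$ by the arithmetic–geometric mean inequality. By (9), the terms from the first family contribute at most $mQ$ for large $n$. Hence
$$\sum_{\xi\in\{0,1\}^V}(\mu-\mu')(\xi)\le\frac1{\log n}.\tag{11}$$

Third, if the balls are small enough, (10) shows that $\Delta^{-1}\log(Q_x/\mu)$ converges in $Q_x$-probability to a number less than $a_1$. Apply (9) and (10) to a small ball around $x$, and recall that $a_1>-\gamma$. It follows that $\Delta^{-1}\log(Q_x/(mQ))$ is also below a constant less than $a_1$, with $Q_x$-probability tending to one. Thus the set $E_1=\{\mu'\ge4r_1Q_x\}$ has $Q_x(E_1)\to1$. Likewise $E_2=\{\mu'\ge4r_2Q_y\}$ has $Q_y(E_2)\to1$. With $Q^{(1)}=Q_x(\cdot\mid E_1)$ and $Q^{(2)}=Q_y(\cdot\mid E_2)$, for large $n$,
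$$r_1Q^{(1)}+r_2Q^{(2)}\le\mu'\le mQ.\tag{12}$$

**Step 4: marking.** By (12), we may generate a mark and a row independently for each vertex of $W_0$, according to the sub-probability measures
$$\underbrace{\frac{r_1Q^{(1)}}m}_{\text{mark }1},\qquad\underbrace{\frac{r_2Q^{(2)}}m}_{\text{mark }2},\qquad\underbrace{\frac{\mu'-r_1Q^{(1)}-r_2Q^{(2)}}m}_{\text{mark }3},\qquad\underbrace{Q-\frac{\mu'}m}_{\text{unmarked}}.$$
They sum to $Q$, so the law of the graph is unchanged.

Compare this with a model in which marked vertices have measure $\mu/(mZ)$ and unmarked vertices have measure $(Q-\mu'/m)/Z$, where $Z$ is the normalizing constant. By (11), $Z\le1+1/(m\log n)$. When the three marks are merged, the original joint law of marks and graph is at most $Z^m\le e^{1/\log n}$ times the comparison law.

In the comparison model, condition on the first stage, the set of marked vertices, the edges inside $W$ and the rows of all other vertices of $W$. The graph then has independent edges, with a probability matrix in $\mathcal P_n(\kappa)$. All marked vertices are twins, because their rows have the same product law and they have no neighbors in $W$. Validity therefore implies that, in the original model,
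$$\mathbb P(\mathcal R_n\text{ contains a pair of marked vertices})\le e^{1/\log n}\alpha_n.\tag{13}$$

**Step 5: conclusion.** Let $M_1$ and $M_2$ count the vertices with marks 1 and 2. For distinct $i,j\in W$, let $\mathbb P^{ij}$ be the marked model in which $i$ and $j$ are forced to have marks 1 and 2 whenever both lie in $W_0$. At most $M_1M_2$ pairs with these marks can be rejected, so (13) gives
$$e^{1/\log n}\alpha_n\ge\frac{r_1r_2}{m^2}\sum_{i\ne j\in W}\mathbb E^{ij}\Bigl[\frac{\mathbf 1\{i,j\in W_0,\ \{i,j\}\in\mathcal R_n\}}{M_1M_2}\Bigr].$$

Under $\mathbb P^{ij}$, $M_1$ is stochastically at most $1+\mathrm{Binomial}(m,r_1/m)$. Since $r_1\to0$ or $r_1\to\infty$, we have $M_1\le(1+o(1))(1+r_1)$ with probability tending to one. The same holds for $M_2$.

The event $\{i,j\in W_0\}$ has probability tending to one, and $Q_x(E_1),Q_y(E_2)\to1$. So the law of the graph under $\mathbb P^{ij}$ is within total variation $o(1)$ of its law given $X_i=x$ and $X_j=y$. These estimates are uniform in $i,j$. The conditional power, averaged over pairs in $W$, is therefore at most
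$$(1+o(1))\,\alpha_n(1+r_1^{-1})(1+r_2^{-1})+o(1).$$
If $s=0$, this is $\alpha_n+o(1)$. If $s>0$, it is $e^{-(s-a_1-a_2+o(1))\Delta}+o(1)=o(1)$. Bounded convergence removes the conditioning on the positions of $V$. ∎

### A.5 Proof of Theorem 3.5

**Positivity of $S_*$.** Let $f_t=\kappa_x^{1-t}\kappa_y^t$, and let $c(t)$ be the integral in the definition of $\mathrm{CH}(x,y)$. Direct calculation gives
$$(1-t)D(f\|\kappa_x)+tD(f\|\kappa_y)=D(f\|f_t)+c(t),\qquad c'(t)=D(f_t\|\kappa_y)-D(f_t\|\kappa_x).$$
The function $c$ is concave and vanishes at $0$ and $1$, so $c'=0$ at a maximizer. Hence
$$\mathrm{CH}(x,y)=\min_{f\in\mathcal F}\max\{D(f\|\kappa_x),\,D(f\|\kappa_y)\}.\tag{14}$$
If $\mathrm{CH}_*\le\gamma$, taking $f=g$ shows that $S_*=0$.

Conversely, suppose $S_*=0$. On $[\kappa_0,1]^2$ the function $\mathsf d$ is Lipschitz and satisfies $\mathsf d(a,b)\ge(a-b)^2/2$. Along a minimizing sequence, therefore, $\|f-g\|_{L^1(F)}\to0$ and $D(f\|\kappa_y)\le\gamma+o(1)$. By (14), $\mathrm{CH}_*\le\gamma$.

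**Part (i).** Fix a small $\varepsilon>0$. Constants below do not depend on $\varepsilon$. Partition $\mathcal X$ into finitely many Borel sets, on each of which $\kappa_w$ varies by at most $\varepsilon$ in the supremum norm. We work on the event of Lemma A.2. We also require that, in every fold, each part $B$ contains $(1+o(1))nF(B)$ of the positions of $V$. This has probability tending to one.

In a given fold, define the closed sets
$$\mathcal C_l=\Bigl\{z\ge0:\min_{w\in\mathcal X_l}D(z\|\lambda(w))\le(\gamma+\varepsilon)\Delta\Bigr\}.$$
We claim that, for large $n$ and $l\ne l'$,
$$2J_{1/2}(u,v)\ge(S_*-C\sqrt\varepsilon)\Delta\qquad\text{for all }u\in\mathcal C_l,\ v\in\mathcal C_{l'}.\tag{15}$$

Let $x\in\mathcal X_l$ and $y\in\mathcal X_{l'}$ attain the minima for $u$ and $v$. For $k\in C_c$, let $f_k$ and $g_k$ be the points of $[\kappa_0,1]$ nearest to $u_c/(\rho_n|C_c|)$ and $v_c/(\rho_n|C_c|)$. Write $\mathsf j$ for the integrand of $J_{1/2}$. The truncation does not increase $\mathsf d(\cdot,b)$ for $b\in[\kappa_0,1]$. It does not increase $\mathsf j$ either, because $\mathsf j$ decreases when either argument moves toward the other. By homogeneity and Lemma A.2(a),
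$$\frac1n\sum_{k\in V}\mathsf d(f_k,\kappa_x(X_k))\le\gamma+\varepsilon+o(1),\qquad\frac1n\sum_{k\in V}\mathsf j(f_k,g_k)\le\frac{J_{1/2}(u,v)}\Delta.$$
The first bound also holds for $g_k$ and $y$.

Define $f,g\in\mathcal F$ on each part $B$ as the averages of $f_k,g_k$ over the $k\in V$ with $X_k\in B$. Set them equal to $1$ on parts of measure zero. Joint convexity gives
$$D(f\|\kappa_x),\ D(g\|\kappa_y)\le\gamma+\varepsilon',\qquad J_{1/2}(f,g)\le J_{1/2}(u,v)/\Delta+o(1),$$
with $\varepsilon'=C\varepsilon$.

Let $\eta=\varepsilon'/(\gamma+\varepsilon')$ and replace $f$ by $(1-\eta)f+\eta\kappa_x$. By convexity, the new function satisfies the constraint in $S_*$. It differs from $f$ in $L^1(F)$ by at most $\eta\sqrt{2(\gamma+\varepsilon')}\le\sqrt{2\varepsilon'}$. Treat $g$ in the same way. Since $\mathsf j$ is Lipschitz on $[\kappa_0,1]^2$, (15) follows.

Choose $\varepsilon$ so that $S_*-C\sqrt\varepsilon>s$. By (15), the sets $\mathcal C_l$ are then disjoint. By Lemma A.2(c), $N_k\in\mathcal C_l$ whenever $k\in U$ and $X_k\in\mathcal X_l$.

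Let $i,j\in U$ belong to different communities, with $X_i\in\mathcal X_l$, and put $z_t=(1-t)N_i+tN_j$. Let $t_1$ be the last $t$ with $z_t\in\mathcal C_l$. Let $t_2>t_1$ be the first later $t$ at which $z_t$ lies in another set $\mathcal C_{l'}$. For $t_1<t<t_2$ we have $\psi(z_t)>(\gamma+\varepsilon)\Delta$, so $H(z_t)=0$ by (7). With $\varphi(t)=J_t(N_i,N_j)$, (6) gives
$$T_{ij}\ge\max_{t_1\le t\le t_2}\varphi(t)/\bar t-o(\Delta).$$

Let $t_0=(t_1+t_2)/2$. By symmetry we may assume $t_0\ge1/2$. Take $t=\max(t_1,1/2)$, so that $t_1\le t\le t_0$ and $\bar t=t$. The ratio $\varphi(r)/r$ is nonincreasing, because $\varphi$ is concave and $\varphi(0)=0$. Therefore
$$2J_{1/2}(z_{t_1},z_{t_2})=2\varphi(t_0)-\varphi(t_1)-\varphi(t_2)\le(2t_0-t_1)\frac{\varphi(t)}t\le\frac{\varphi(t)}{\bar t}.$$
By (15), $T_{ij}\ge(S_*-C\sqrt\varepsilon-o(1))\Delta$. This exceeds the threshold for all such pairs in all folds at once.

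**Part (ii).** If $\mathrm{CH}_*<\gamma$, use (14) to choose $x,y$ in different communities and $f=g\in\mathcal F$ with
$$D(f\|\kappa_x)<\gamma,\qquad D(g\|\kappa_y)<\gamma.$$
Otherwise $S_*<s$, and we choose $x,y,f,g$ satisfying the same inequalities and $2J_{1/2}(f,g)<s$. Strictness is obtained by moving a near-minimizer slightly toward $(\kappa_x,\kappa_y)$, using $\gamma>0$. Put $\nu=(f+g)/2$.

Use the construction in Step 1 of Section A.4. The communities are open, so small balls $B$ and $B'$ around $x$ and $y$ lie in different communities. Take these balls and $\varepsilon>0$ small, and let $p=e^{-(\gamma-\varepsilon)\Delta}$. By (9) and (10), the set of rows
$$E_1=\Bigl\{\int_BQ_w\,dF(w)\ge2pQ_f,\quad Q_f\le e^{(D(f\|\nu)+\varepsilon)\Delta}Q_\nu\Bigr\}$$
has $Q_f(E_1)\to1$. Define $E_2$ in the same way from $g$ and $B'$.

We can therefore mark the vertices of $W_0$ independently, without changing the model, as follows. With probability $p$ a vertex has mark 1, a position in $B$ and a row with law $Q_f(\cdot\mid E_1)$. With probability $p$ it has mark 2, a position in $B'$ and a row with law $Q_g(\cdot\mid E_2)$. Since $mp\to\infty$ and $|W_0|/m\to1$ in probability, both marks occur with probability tending to one.

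Let $i$ and $j$ be the first vertices with marks 1 and 2. Separating the communities requires $\{i,j\}\in\mathcal R_n$. Condition on the first stage, the marks, and all edges meeting $W$ other than the rows of $i$ and $j$. If these two rows were independent with law $Q_\nu$, then $i$ and $j$ would be twins in a model from $\mathcal P_n(\kappa)$. They would then be rejected with probability at most $\alpha_n$. The actual conditional probability of rejection is thus at most
$$\frac{\alpha_n}{Q_f(E_1)Q_g(E_2)}\ \max_{E_1}\frac{Q_f}{Q_\nu}\ \max_{E_2}\frac{Q_g}{Q_\nu}.$$
In the first case $f=g=\nu$, and this equals $(1+o(1))\alpha_n$. In the second case it is at most $(1+o(1))\alpha_ne^{(2J_{1/2}(f,g)+2\varepsilon)\Delta}$, which tends to zero for small $\varepsilon$. ∎

### A.6 Proofs of Corollary 3.6 and Proposition 4.1

Vertices in the same block are twins. By Theorem 3.2, with probability at least $1-\alpha$ every block lies inside one component of $\hat{\mathcal G}$. On that event, if there are at most $L$ blocks and at least $L$ components, the two partitions coincide. This proves Corollary 3.6(i). For (ii), Theorem 3.5(i) with $s=0$ shows in addition that, with probability tending to one, no component meets two blocks. ∎

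For Proposition 4.1, condition on the positions, with $X_i=x$ and $X_j=y$. Let $\nu=(\kappa_x+\kappa_y)/2$, and replace $P_{ik}$ and $P_{jk}$ by $\rho_n\nu(X_k)$ for $k\notin\{i,j\}$. The new matrix lies in $\mathcal P_n(\kappa)$ for large $n$ and satisfies $\mathbb H_{ij}$. By the calculation that gave (10), the likelihood ratio of the true model to this one is at most $e^{(2J_{1/2}(\kappa_x,\kappa_y)+\varepsilon)\Delta}$, with probability tending to one under the true model. The level of the test is $\alpha/\binom n2=e^{-(2\gamma+o(1))\Delta}$. Its power is therefore at most
$$e^{(2J_{1/2}(\kappa_x,\kappa_y)-2\gamma+\varepsilon+o(1))\Delta}+o(1),$$
which tends to zero for small $\varepsilon$. ∎
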